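# The Exact Randomized Competitive Ratio of Hosting Arbitrarily Many Interacting Services

Claude

*Autonomous unpublished manuscript*

**Abstract.** An application provider that rents edge resources must decide online which of its services to host. It pays rent for the hosted services, a service cost for the missing ones, and a fetch cost for each download. For one service the optimal competitive ratio is well understood. We consider any number of services that share resources, are needed together, or substitute for each other.

Fix an arbitrary family of monotone rent functions and an arbitrary family of monotone service cost functions, and let the adversary apply them to bundles of services. We determine exactly the best ratio that a randomized policy can guarantee against an oblivious adversary, uniformly in the number of services. It is the value of a program over the joint law of two real thresholds. A randomized form of RetroRenting, with one counter per service and one random number, attains it. No policy does better, whatever its computational power.

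The ratio is $2$ for submodular costs and $3$ for fractionally subadditive costs. With submodular rent and requests that any one of $k\ge2$ bundles can serve, it is $1+(k-1)/(1-e^{-(k-1)/k})$. We also find the exact ratio when rent is additive and the $k$ alternatives are single services.

## I. Introduction

Edge platforms let an application provider run its software close to its users under short-term contracts. Hosting at the edge saves the cost of forwarding requests to a back-end server. In return, the provider pays a fluctuating rent, and it pays again whenever an evicted service has to be downloaded. Narayana, Moharir and Karamchandani [1] formalized this trade-off for one service. They proposed the RetroRenting (RR) policy and showed that its competitive ratio is order-optimal among deterministic policies.

Applications are rarely a single service. A video analytics request may need a decoder, a detector and a tracker together, and several such pipelines may be able to answer it. Rent is not additive either. Services share libraries, and a platform may offer volume discounts, charge for congestion, or bill for the most heavily used resource.

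Each such feature gives a different online problem with exponentially many states. We ask how much the provider must lose by not knowing the future, as a function of how its services interact. We also ask whether one policy is optimal for all these problems.

### A. Our Contributions

We answer both questions for randomized policies, for monotone costs that may be applied to bundles of services (Assumption 1). Our guarantees are those that hold uniformly in the number of services.

- We associate a number $\rho^*$ with every pair of cost families. It is defined by a program whose only unknown is the law of two thresholds in $[0,1]$.
- We give a policy, Randomized RetroRenting (RRR), that is $\rho^*$-competitive (Theorem 1).
- We prove that, with sufficiently many services, no randomized policy achieves a given smaller ratio (Theorem 2). This converse is our main result.
- We solve a basic case without bundles, namely set cover of frequency $k$ with penalties and time-varying additive rent (Theorem 3).
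- We evaluate $\rho^*$ for several natural families (Theorem 4).

### B. Related Work

The model of [1] has been extended to partial hosting [2], to different amounts of rented computation [3], and to regret minimization [4]. These works concern one service.

Our problem is a metrical task system [5] with $2^n$ states, where $n$ is the number of services. The general randomized bound of [6] therefore gives $O(n^2)$. Convex function chasing admits a ratio linear in the dimension [7], and linear growth is unavoidable in every norm [8].

Exact randomized ratios are known in one dimension. They are $e/(e-1)$ for ski rental [9] and $2$ for convex costs on a line [10], [11]. For data centers with $d$ server types, [12] gives a deterministic ratio of $2d+1+\epsilon$. For covering problems with movement costs, [13], [14] give logarithmic ratios for fractional solutions and lose further factors in rounding. For online vertex cover, which has no rent or evictions, [15] shows that the optimal randomized ratio is $2$. We know of no earlier exact randomized ratio for a general class of interacting costs with switching.

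We borrow several ideas.

- The counter in our policy generalizes the efficient implementation of RR in [1]. Rounding a counter at a random threshold is classical [9], [10].
- The posterior probability that an offline solution uses an item is a martingale. This is used in [16] to design fractional algorithms. We use it to construct hard inputs.
- The form of our result, and the use of one item for every labelling of a set of hidden solutions, follow the long-code hardness theorems for offline constraint satisfaction [17], [18]. Those theorems assume the Unique Games Conjecture. Our bound is unconditional.
- Our coupling of services is Moran's model from population genetics [19].

## II. System Setup

### A. Network Model

There is a set $V$ of $n$ services, all stored at the back-end. The set hosted at the edge in time-slot $t$ is $S_t$, with $S_0=\emptyset$. Fetching service $i$ costs $M_i>0$. Eviction is free.

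### B. Arrival Process and Rent Costs

Write $[k]=\{1,\dots,k\}$.

**Definition 1.** A *shape* with $k$ inputs is a nondecreasing function $\varphi:2^{[k]}\to[0,\infty)$ with $\varphi(\emptyset)=0<\varphi([k])$. *Attaching* it to bundles $U_1,\dots,U_k\subseteq V$, which may overlap, gives the function
$$S\mapsto\varphi(\{j:U_j\cap S\ne\emptyset\}),\qquad S\subseteq V.$$

**Assumption 1.** Two nonempty, possibly infinite, families of shapes $\mathcal G$ and $\mathcal H$ are fixed. The rent function $g_t$ is a finite nonnegative combination of attached shapes from $\mathcal G$. The service cost function $h_t$ is such a combination from $\mathcal H$. Shapes, bundles and coefficients may change arbitrarily between time-slots.

Rent is evaluated on the hosted set, so a shared resource is in use when *some* service in its bundle is hosted. Service cost is evaluated on the missing set, so a pipeline is unavailable when *some* service in its bundle is missing.

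### C. Sequence of Events in a Time-slot

The functions $g_t,h_t$ are revealed, the policy chooses $S_t$, and the costs are paid. This is the usual order for task systems. Corollary 1 treats the order used in [1], where requests arrive after the hosting decision.

### D. Cost Model

The cost of time-slot $t$ is the sum of the service, fetch and rent costs:
$$C_t=h_t(V\setminus S_t)+\sum_{i\in S_t\setminus S_{t-1}}M_i+g_t(S_t).$$
For $n=1$ this is the cost in [1], without the requests in excess of the edge capacity, which every policy forwards.

### E. Metric and Goal

Let OPT-OFF be the optimal offline policy. A randomized online policy $\mathcal P$ is *$\rho$-competitive* if
$$\mathbb E[C^{\mathcal P}]\le\rho\,C^{\text{OPT-OFF}}+c_0$$
on every finite input. The constant $c_0$ may depend on $n$ and the fetch costs, but not on the input. We seek the smallest $\rho$ that is achievable for every $n$ and all fetch costs.

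## III. Main Results and Discussion

Proofs are outlined in Section V and given in Section VI.

### A. The Threshold Program

For a nondecreasing set function $\varphi$ and a vector $z$ with entries in $[0,1]$, let
$$\varphi^-(z)=\min\{\mathbb E\,\varphi(R):\ R\text{ a random set with }\mathbb P(j\in R)\ge z_j\text{ for all }j\}.$$
We abbreviate $\{j:z_j\ge\alpha\}$ by $\{z\ge\alpha\}$.

**Definition 2.** A random variable $\alpha\in[0,1]$ is *$\rho$-admissible* for a family if
$$\mathbb E\,\varphi(\{z\ge\alpha\})\le\rho\,\varphi^-(z)$$
for every shape $\varphi$ in the family and every $z$. A random pair $(\alpha,\beta)$ is *$\rho$-feasible* if $\alpha$ is $\rho$-admissible for $\mathcal G$, $\beta$ is $\rho$-admissible for $\mathcal H$, $\alpha+\beta<1$ almost surely, and
$$\mathbb E\left[\frac1{1-\alpha-\beta}\right]\le\rho .$$
Let $\rho^*=\rho^*(\mathcal G,\mathcal H)$ be the infimum of the $\rho$ for which such a pair exists, with $\inf\emptyset=\infty$.

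A finite infimum is attained (Lemma 5).

To interpret the program, think of $z_i$ as the probability that the offline policy hosts service $i$. The online policy evicts when $z_i$ falls below $\alpha$ and fetches when $z_i$ rises above $1-\beta$. Raising $\alpha$ saves rent and raising $\beta$ saves service cost. The gap between the two thresholds controls the fetch cost.

### B. Our Policy: Randomized RetroRenting

Fix a $\rho$-feasible pair. For $y\in(0,1)$, let $A(y)$ be the $y$-quantile of $\alpha$ and $B(y)$ the $(1-y)$-quantile of $\beta$. Put
$$\rho_0=\int_0^1\frac{dy}{1-A(y)-B(y)},\qquad X(y)=\frac1{\rho_0}\int_0^y\frac{ds}{1-A(s)-B(s)} .$$
By Lemma 1, the denominator is positive almost everywhere and $\rho_0\le\rho$. Thus $X$ is an increasing bijection of $[0,1]$.

Define nondecreasing functions $q,p$ on $(0,1)$ by
$$q(X(y))=A(y),\qquad p(X(y))=1-B(y).$$
Extend both by $0$ on $(-\infty,0]$ and by $1$ on $[1,\infty)$. To allow for jumps, let
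$$\Gamma(\xi)=\{(\hat q,\hat p):\ q(\xi-)\le\hat q\le q(\xi+),\ \ p(\xi-)\le\hat p\le p(\xi+),\ \ \hat q\le\hat p\}.$$
Finally, the *cost shares* of a function $g$ at $z$ are
$$D_g(z)=\{a\in[0,g(V)]^V:\ g(S)\ge g^-(z)+\langle a,\mathbf 1_S-z\rangle\text{ for all }S\subseteq V\}.$$

**Algorithm 1: Randomized RetroRenting (RRR)**

1. Draw $Y$ uniformly from $(0,1)$ and set $\Theta=X(Y)$. Set $x_{0,i}=0$ for all $i$.
2. In time-slot $t$, choose vectors $a,b,\hat q_t,\hat p_t$, by a rule that does not depend on $\Theta$, such that
$$a\in D_{g_t}(\hat q_t),\qquad b\in D_{h_t}(\mathbf 1-\hat p_t),\qquad(\hat q_{t,i},\hat p_{t,i})\in\Gamma(\xi_i)\ \text{ for all } i,$$
where $\xi_i=x_{t-1,i}+(b_i-a_i)/M_i$.
3. Set $x_{t,i}=\min\{1,\max\{0,\xi_i\}\}$.
4. Host $S_t=\{i:x_{t,i}>\Theta\}$.

Step 2 divides the rent and the service cost among the services. Step 3 is the counter update of RR, applied to these shares.

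**Remark 1.** Step 2 always has a solution (Lemma 3). It is a fixed-point problem, and we make no claim about its running time for general shapes.

### C. Performance Guarantees

**Theorem 1.** *Under Assumption 1, RRR built from a $\rho$-feasible pair satisfies $\mathbb E[C^{\mathrm{RRR}}]\le\rho\,C^{\text{OPT-OFF}}$ for every $n$, all fetch costs and every input.*

Call an input *$\delta$-small* if adding any service $i$ to any set changes each $g_t$ and $h_t$ by at most $\delta M_i$.

**Theorem 2.** *Under Assumption 1, let $0<\rho<\rho^*(\mathcal G,\mathcal H)$ and $\delta>0$. There is a system with equal fetch costs in which no randomized online policy is $\rho$-competitive, even on $\delta$-small inputs.*

Hence **$\rho^*(\mathcal G,\mathcal H)$ is exactly the best randomized ratio that holds for all numbers of services, and RRR attains it whenever it is finite.** The system in Theorem 2 is very large, and smaller ratios may be possible for a fixed $n$.

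**Corollary 1.** *Under Assumption 1, suppose that inputs are $\delta$-small and that $S_t$ must be chosen before $h_t$ is revealed. Then the best randomized ratio that holds for all $n$ lies in $[\rho^*,(1+2\delta)\rho^*]$.*

### D. Requests without Bundles

The converse uses bundles, and the answer can change without them. The same method settles the following basic case.

**Theorem 3.** *Suppose that rent is additive with arbitrary nonnegative time-varying prices. Suppose that each request names at most $k$ services and incurs an arbitrary nonnegative cost unless one of them is hosted. The best randomized ratio that holds for all $n$ is the unique $\rho_k>k$ with*
$$\int_0^1\frac{k\,dy}{\rho_k-ky-(1-y)^k}=1 .$$
*It is attained by RRR with an independent threshold for each service.*

For example, $\rho_1=2$ and $\rho_2\approx3.38$.

## IV. Explicit Values

We evaluate $\rho^*$ for three kinds of families.

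- $\mathcal S_r$, for $r\ge1$, consists of the $r$-th powers of submodular shapes. The family $\mathcal S_1$ covers additive costs, shared libraries, volume discounts, and requests that need a whole set of services. Larger $r$ models congestion.
- $\mathcal X$ consists of the fractionally subadditive shapes, that is, maxima of nonnegative additive functions. It covers billing by peak resource usage and critical-path latency.
- $\mathcal A_k$ consists of the single shape that equals $1$ on $[k]$ and $0$ elsewhere. As a service cost, it describes a request that any one of $k$ pipelines can serve.

**Theorem 4.** *The values of $\rho^*(\mathcal G,\mathcal H)$ are as follows.*

| Rent $\mathcal G$ | Service cost $\mathcal H$ | $\rho^*$ |
|---|---|---|
| $\mathcal S_1$ | $\mathcal S_1$ | $2$ |
| $\mathcal X$ | $\mathcal X$ | $3$ |
| $\mathcal S_1$ | $\mathcal A_k$, $k\ge2$ | $1+\dfrac{k-1}{1-e^{-(k-1)/k}}$ |
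| $\mathcal X$ | $\mathcal A_k$ | $\dfrac1{1-e^{-1/(2k)}}$ |
| $\mathcal A_2$ | $\mathcal A_2$ | $\infty$ |

*Moreover, $\rho^*(\mathcal S_r,\mathcal S_{r'})$ is the least $\rho$ for which the denominator below is positive almost everywhere and*
$$\int_0^1\frac{dy}{1-(y/\rho)^{1/r}-((1-y)/\rho)^{1/r'}}\le\rho .$$

Thus any number of services with submodular costs are no harder than one service. Two alternative pipelines give a ratio of about $3.54$, against $3.38$ for two alternative services. If requests have alternatives and the rent also penalizes pairs of hosted services, no ratio independent of $n$ exists.

## V. Proof Outlines

### A. Proof Outline for Theorem 1

Admissibility bounds the expected rent and service cost of RRR by $\rho$ times $g_t^-(\hat q_t)+h_t^-(\mathbf 1-\hat p_t)$. The cost shares compare these quantities with the offline cost, leaving one error term per service. A potential absorbs the errors. Each rise of a counter leaves a surplus proportional to $p-q$, which pays for the expected fetches.

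### B. Proof Outline for Theorem 2

If $\rho<\rho^*$, duality gives a finite mixture of cost functions on which every threshold pair does badly. We build an input on which every policy behaves like a threshold pair.

The input follows a random path down a very wide tree. Each service has a *level*, which plays the role of the probability that an offline benchmark hosts it. Levels perform a slow reflected random walk. Since the tree is wide, a policy cannot stay correlated with the future of a service without paying fetch costs. Bundles then penalize it according to the lowest level at which it hosts and the highest level at which it does not. These are its two thresholds. The walk keeps mixing hosted and missing services across the gap between them, and undoing this costs the reciprocal of the gap.

### C. Proof Outline for Theorems 3 and 4

Theorem 3 reuses the potential and the tree. Its adversary charges a group of services whenever the expected hosted fraction of the group leaves a certain band. For Theorem 4, admissibility reduces to an explicit condition on the law of the threshold.

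## VI. Proofs

### A. Proof of Theorem 1

The first lemma is a standard rearrangement inequality.

**Lemma 1.** *If $\alpha,\beta\ge0$, $\alpha+\beta<1$ almost surely and $\mathbb E[1/(1-\alpha-\beta)]\le\rho$, then $A+B<1$ almost everywhere and $\rho_0\le\rho$.*

*Proof.* The pair $(A(Y),B(Y))$ has the same marginals as $(\alpha,\beta)$. It satisfies
$$\mathbb P(A(Y)>s,\ B(Y)>s')=(\mathbb P(\alpha>s)+\mathbb P(\beta>s')-1)^+,$$
which is the least value possible with these marginals. It therefore minimizes
$$\mathbb E(\alpha+\beta-c)^+=\int_{\mathbb R}\mathbb P(\alpha>s,\ \beta>c-s)\,ds$$
for every $c$. Now $1+u+\int_0^12(1-c)^{-3}(u-c)^+dc$ equals $1/(1-u)$ for $0\le u<1$ and is infinite for $u\ge1$. Taking expectations proves the lemma. ∎

The next lemma passes from shapes to the cost functions of a time-slot.

**Lemma 2.** *If $\alpha$ is $\rho$-admissible for $\mathcal G$, then $\mathbb E\,g_t(\{z\ge\alpha\})\le\rho\,g_t^-(z)$ for all $z\in[0,1]^V$. The same holds for $\mathcal H$ and $h_t$.*

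*Proof.* Let $R$ attain $g_t^-(z)$. Consider one term of $g_t$, with shape $\varphi$ and bundles $U_j$. Let $R'=\{j:U_j\cap R\ne\emptyset\}$, with marginals $z'$. Then $z'_j\ge z_i$ for $i\in U_j$. So the value of the term at $\{z\ge\alpha\}$ is at most $\varphi(\{z'\ge\alpha\})$, whose mean is at most $\rho\,\mathbb E\varphi(R')$. Sum over the terms. ∎

**Lemma 3.** *Step 2 of Algorithm 1 has a solution.*

*Proof.* The function $g^-$ is convex, nondecreasing and $g(V)$-Lipschitz in $\ell_1$, and $g^-(\mathbf 1_S)=g(S)$. Hence its subgradients at interior points $z$ lie in $D_g(z)$. The correspondence $D_g$ has convex values and a closed graph. By compactness its values are also nonempty on the boundary.

The correspondence $\Gamma$ has convex values and a closed graph because $q$ and $p$ are monotone. Its values are nonempty because $q\le p$ almost everywhere.

Kakutani's theorem [20] states that a correspondence from a nonempty compact convex subset of Euclidean space to itself, with a closed graph and nonempty convex values, has a fixed point. Apply it to
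$$(a,b,\hat q,\hat p)\mapsto D_{g_t}(\hat q)\times D_{h_t}(\mathbf 1-\hat p)\times\prod_i\Gamma\big(x_{t-1,i}+(b_i-a_i)/M_i\big).\qquad∎$$

The next lemma compares the counters with any offline schedule. Let
$$G_t=\sum_iM_i\int_{x_{t-1,i}}^{\max\{x_{t-1,i},\,x_{t,i}\}}(p-q).$$

**Lemma 4.** $\displaystyle\sum_t\big[g_t^-(\hat q_t)+h_t^-(\mathbf 1-\hat p_t)+G_t\big]\le C^{\text{OPT-OFF}}$.

*Proof.* Let $s_i$ indicate that OPT-OFF currently hosts $i$, and let
$$\Phi=\sum_iM_i\Big[s_i(1-x_i)+\int_0^{x_i}q\Big].$$
This potential is nonnegative and starts at zero. In each time-slot, let OPT-OFF move first, to a set $O$. This raises $\Phi$ by at most its fetch cost. By the definition of cost shares,
$$g_t^-(\hat q_t)+h_t^-(\mathbf 1-\hat p_t)\le g_t(O)+h_t(V\setminus O)+\sum_i\big[a_i(\hat q_{t,i}-s_i)-b_i(\hat p_{t,i}-s_i)\big].$$
Fix a service whose counter moves from $x$ to $x'$, and drop the indices. It suffices to prove
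$$a(\hat q-s)-b(\hat p-s)+M\int_x^{x'}(q-s)+M\int_x^{\max\{x,x'\}}(p-q)\le0,\tag{1}$$
since the first integral term is the change in $\Phi$.

If $b\ge a$, then $x\le x'\le\xi$. As $p=1$ beyond $1$, the integral terms sum to
$$M\int_x^{x'}(p-s)\le M\int_x^{\xi}(p-s)\le(b-a)(\hat p-s).$$
So the left side of (1) is at most $a(\hat q-\hat p)\le0$.

If $b<a$, then $\xi\le x'\le x$. As $q=0$ below $0$, the integral terms sum to
$$M\int_{x'}^x(s-q)\le M\int_\xi^x(s-q)\le(a-b)(s-\hat q).$$
So the left side of (1) is at most $b(\hat q-\hat p)\le0$. ∎

*Proof of Theorem 1.* The counters do not depend on $\Theta$.

If $i\in S_t$, then $\xi_i>\Theta$, so $\hat q_{t,i}\ge q(\Theta)=A(Y)$. If $i\notin S_t$, then almost surely $\xi_i<\Theta$, so $1-\hat p_{t,i}\ge B(Y)$. By monotonicity and Lemma 2,
$$\mathbb E\,g_t(S_t)\le\rho\,g_t^-(\hat q_t),\qquad\mathbb E\,h_t(V\setminus S_t)\le\rho\,h_t^-(\mathbf 1-\hat p_t).\tag{2}$$
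By the definition of $X$, the threshold $\Theta$ has density $\rho_0(p-q)$. So the expected fetch cost in time-slot $t$ is $\rho_0G_t\le\rho G_t$. Lemma 4 completes the proof. ∎

### B. Proof of Theorem 2

A *rent test* is a pair $(\varphi,R)$, where $\varphi\in\mathcal G$ and $R$ is a random subset of its inputs with rational probabilities. We write $z$ for the vector of marginals of $R$. A *service test* is defined in the same way with $\varphi\in\mathcal H$.

The first lemma provides a finite certificate of infeasibility.

**Lemma 5.** *If $\rho^*<\infty$, a $\rho^*$-feasible pair exists. If $0<\rho<\rho^*$, there are finitely many tests, with weights $\lambda\ge0$, such that for all $\alpha,\beta\ge0$ with $\alpha+\beta<1$,*
$$\sum_{\rm rent}\lambda\varphi(\{z>\alpha\})+\sum_{\rm service}\lambda\varphi(\{z>\beta\})+\frac1{1-\alpha-\beta}\ge\rho\Lambda,\tag{3}$$
*where $\Lambda=1+\sum_{\rm all\ tests}\lambda\,\mathbb E\varphi(R)$.*

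*Proof.* On the triangle $\{\alpha,\beta\ge0,\ \alpha+\beta\le1\}$ consider the functions
$$\varphi(\{z>\alpha\})-\rho\,\mathbb E\varphi(R),\qquad\varphi(\{z>\beta\})-\rho\,\mathbb E\varphi(R),\qquad\min\Big\{L,\frac1{1-\alpha-\beta}\Big\}-\rho,$$
for all rent tests, service tests and integers $L\ge1$ respectively. Each such function $F$ is bounded and lower semicontinuous. So the constraint $\int F\,d\nu\le0$ defines a closed subset of the weakly compact set of laws $\nu$ on the triangle.

A $\rho$-feasible law satisfies all these constraints. Conversely, suppose that $\nu$ satisfies them. Monotone convergence gives $\mathbb E[1/(1-\alpha-\beta)]\le\rho$, so $\alpha+\beta<1$ almost surely.

Given $\varphi$ and any vector $z$, take a set attaining $\varphi^-(z)$. Replace it by the full input set with small probability, and approximate its law by a rational law with the same support. This gives a test whose value is arbitrarily close to $\varphi^-(z)$ and whose marginals satisfy $z'_j>z_j$ or $z'_j=1$. Since $\alpha<1$, we have $\{z\ge\alpha\}\subseteq\{z'>\alpha\}$, and likewise for $\beta$. Hence $\nu$ is $\rho$-feasible.

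The sets of $\rho$-feasible laws are therefore compact, and they are nested in $\rho$. A law in their intersection over $\rho>\rho^*$ is $\rho^*$-feasible.

If $\rho<\rho^*$, compactness gives finitely many functions $F_1,\dots,F_m$ whose constraints cannot hold together. The set
$$\Big\{w\in\mathbb R^m:\ \text{for some }\nu,\ w_l\ge\textstyle\int F_l\,d\nu\text{ for all }l\Big\}$$
is convex, closed and upward closed, and it omits $0$. Strict separation, applied to point masses $\nu$, gives $\lambda_l\ge0$ such that $\sum_l\lambda_lF_l$ is bounded below by a positive constant.

Add a small multiple of the function with $L=1$, so that the functions of the third kind have positive total weight. Normalize this weight to $1$ and remove the truncations. This gives (3). ∎

**The system.** The parameters are integers $K\ge2$ and $T\ge2$, a rational $\eta\in(0,1)$, and an integer $N\ge\eta^{-4}$. The levels are $0,\dots,K$. Put
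$$\sigma_0=\sigma_K=1,\qquad\sigma_\ell=\ell(K-\ell)/K^2\quad(0<\ell<K).$$
Let $P$ be the Markov chain that moves from $\ell$ to each adjacent level with probability $\eta\sigma_\ell$ and otherwise stays. It moves with probability at most $\eta$.

The chain is reversible with stationary law $\pi_\ell=c/\sigma_\ell$, where $c$ depends only on $K$. The stationary flow from a level to each adjacent level is $c\eta$. Put
$$\tau=c\eta/K,\qquad\pi_{\min}=\min_\ell\pi_\ell.$$

Label the complete $N$-ary tree of depth $T+1$ at random, as follows.

- The root has a level drawn from $\pi$.
- Each node at depth $1,\dots,T$ independently takes one step of $P$ from its parent's level.
- Each leaf whose parent has level $\ell$ independently takes level $K$ with probability $\ell/K$, and level $0$ otherwise.

All these probabilities are rational. We can therefore assign labellings to some number $n$ of services so that a uniformly random service has exactly this law. Every fetch cost is $1/n$.

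The input consists of *phases* of $T$ time-slots. In each phase we draw a fresh uniform root-to-leaf path $v_0,\dots,v_{T+1}$. The costs in time-slot $t$ will not depend on the path below $v_t$. For a service, define:

- its *level* $L_t$, the label at $v_t$;
- its *history* $H_t=(L_0,\dots,L_t)$;
- its *future* $F_t$, the labelling of the entire subtree rooted at $v_t$.

For a fixed path, these are random variables of a uniformly random service $i$. We write $\|\cdot\|$ for the $L^1$ norm over $i$. Given $L_t$, the history and the future are independent.

**The benchmark.** In time-slot $t$, the offline benchmark hosts a service if the first of $L_t,\dots,L_{T+1}$ that lies in $\{0,K\}$ equals $K$. Levels form a martingale until they reach $\{0,K\}$. So the benchmark hosts a fraction $L_t/K$ of the services with any given history.

A fetch in a time-slot $t\ge2$ requires $L_{t-1}=0$, then $L_t=1$, and then reaching $K$ before $0$. This has probability $c\eta/K=\tau$. Hence the benchmark's fetch cost in a phase is at most
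$$1+\tau T.\tag{4}$$

The next lemma lets us choose services on which the benchmark has any prescribed joint behaviour.

**Lemma 6.** *For a node $v$ at depth $t\le T$, there is a random family $(F^I)_{I\subseteq[K]}$ of labellings of its subtree with the following properties.*

*(a) $F^I$ has the law of the future at $v$ of a random service of level $|I|$.*

*(b) For each path through $v$ there is a uniformly distributed $s\in[K]$ such that, for all $I$, the benchmark hosts services with future $F^I$ in time-slot $t$ if and only if $s\in I$.*

*Proof.* Give each node of the subtree a map $\phi:[K]\to[K]$, starting with the identity at $v$. Each child independently modifies its parent's map.

- At a non-leaf child, with probability $\eta$, draw $(j,j')$ uniformly from $[K]^2$ and overwrite $\phi(j')$ with $\phi(j)$. Otherwise keep the map.
- At a leaf, draw $j$ uniformly and overwrite all values with $\phi(j)$.

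While the count $|\phi^{-1}(I)|$ is not in $\{0,K\}$, it has the transition law of the levels, regardless of the rest of $\phi$. Let $F^I$ follow this count on each branch up to its first visit to $\{0,K\}$. Below that node, continue with an independent random labelling. This proves (a).

At a leaf, the map is a constant $s$, which is uniform by symmetry. The count is absorbed at $0$ and at $K$, and it ends at $K$ exactly when $s\in I$. This proves (b). ∎

Now fix an online policy and a phase. The policy may start the phase in any state $S_0$. Define
$$f_t=\mathbb P(i\in S_t\mid H_t,F_t),\qquad m_t=\mathbb P(i\in S_t\mid H_t),$$
where the probabilities are over the random service only. With expectations over the paths and the policy's coins, put
$$e_t=\frac{\mathbb E|S_t\triangle S_{t-1}|}n+\eta^2,\qquad Z=\sum_{t=1}^Te_t .$$
Evictions outnumber fetches by at most $n$. So the policy's expected fetch cost in the phase is at least
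$$Z/2-T\eta^2/2-1/2.\tag{5}$$

The next lemma shows that any dependence on the futures must be paid for by movement.

**Lemma 7.** *We have $\mathbb E\|f_t-m_{t-1}\|\le e_t$ and $\mathbb E\|m_t-m_{t-1}\|\le e_t$.*

*Proof.* Condition on the coins and on the paths up to $v_{t-1}$. Then $S_{t-1}$ is fixed and $v_t$ is a uniform child of $v_{t-1}$. Let $F^{(1)},\dots,F^{(N)}$ be the futures at the children, and put
$$W=\mathbf 1_{\{i\in S_{t-1}\}}-m_{t-1},\qquad W_j=\mathbb E[W\mid H_{t-1},F^{(j)}].$$
Given $H_{t-1}$, the $W_j$ are independent with mean zero. So they are orthogonal. Also $\mathbb E[WW_j]=\mathbb E[W_j^2]$. Expanding $\mathbb E(W-\sum_jW_j)^2\ge0$ gives $\sum_j\mathbb E[W_j^2]\le1$. Hence the average of $\|W_j\|$ over $j$ is at most $N^{-1/2}\le\eta^2$.

Replacing $S_{t-1}$ by $S_t$ changes a conditional probability by at most $|S_t\triangle S_{t-1}|/n$ in norm. This proves the first bound. The second follows by conditioning on $H_t$. ∎

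The next lemma bounds the movement needed to keep different levels in different states. For $\mu:\{0,\dots,K\}\to[0,1]$, let
$$\mathcal D(\mu)=K\sum_{\ell<K}(\mu(\ell+1)-\mu(\ell))^2 .$$
By the Cauchy–Schwarz inequality,
$$\mathcal D(\mu)\ge\frac{K(\mu(\ell')-\mu(\ell))^2}{\ell'-\ell}\qquad(\ell<\ell').\tag{6}$$

**Lemma 8.** *Fix the path. For $1\le t\le T$, let $Y_t\in[0,1]$ be a function of $H_t$, and let $\mu_t(\ell)=\mathbb E[Y_t\mid L_t=\ell]$. Then*
$$\frac12\sum_{t=1}^{T-1}\|Y_{t+1}-Y_t\|\ge\tau\sum_{t=1}^{T-1}\mathcal D(\mu_t)-\frac{T\eta^2}2-\frac18 .$$

*Proof.* Let $Q(\mu)=\sum_\ell\pi_\ell\,\mu(\ell)(1-\mu(\ell))$. This lies in $[0,1/4]$ and is $1$-Lipschitz in $L^1(\pi)$. By the Markov property and reversibility, $\mathbb E[Y_t\mid L_{t+1}]=(P\mu_t)(L_{t+1})$. Hence
$$Q(\mu_{t+1})\ge Q(P\mu_t)-\|Y_{t+1}-Y_t\|.$$
Since $P$ preserves means and $|\mu-P\mu|\le\eta$ pointwise,
$$Q(P\mu)-Q(\mu)=2\langle\mu,\mu-P\mu\rangle_\pi-\langle\mu-P\mu,\mu-P\mu\rangle_\pi\ge2\tau\mathcal D(\mu)-\eta^2 .$$
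Here we used $\langle\mu,\mu-P\mu\rangle_\pi=c\eta\sum_{\ell<K}(\mu(\ell+1)-\mu(\ell))^2$. Summing over $t$ proves the lemma. ∎

*Proof of Theorem 2.* Choose $\rho_1$ with $\rho<\rho_1<\rho^*$, and $\epsilon\in(0,1/2)$ with $(1-2\epsilon)^3\rho_1>\rho$. Take the tests of Lemma 5 for $\rho_1$.

Add one rent test and one service test with $R=\emptyset$, each weighted so that $\lambda\varphi([k])=\rho_1\Lambda$. This leaves $\Lambda$ unchanged and preserves (3).

Choose $K\ge2$ so that each $R$ is uniform on a list $R_1,\dots,R_K$, with repetitions allowed. Choose $n_0$ so that $k(1-\epsilon)^{n_0}\le\epsilon$ for the number of inputs $k$ of every test. These choices are made before $\eta$, $N$ and $T$.

*The costs.* For a test and an input $j$, let $I_j=\{s:j\in R_s\}$, so that $|I_j|=Kz_j$. For $0\le\ell\le|I_j|$, fix a subset $I_{j,\ell}\subseteq I_j$ of size $\ell$.

In time-slot $t$, draw the family of Lemma 6 at $v_t$. For each $j$ and $\ell$, independently sample $n_0$ uniform services among those whose future is

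- $F^{I_{j,\ell}}$, for a rent test;
- $F^{[K]\setminus I_{j,\ell}}$, for a service test.

Let the bundle $U_j$ consist of all samples with index $j$, and attach $\varphi$ to these bundles. Take the *expectation* of the resulting function over this experiment and multiply it by $\tau\lambda$. The sum over rent tests is $g_t$, and the sum over service tests is $h_t$.

These functions satisfy Assumption 1 and are determined by $v_t$. By Lemma 6(a), each sample is uniform among the services of its level. So it equals a given service with probability at most $1/(n\pi_{\min})$. The input is therefore $\delta$-small once $\eta$ is small enough.

*The benchmark's cost.* By Lemma 6(b), in a rent test the bundle $U_j$ contains a hosted service exactly when $s\in I_j$, that is, when $j\in R_s$. In a service test, $U_j$ contains a missing service exactly when $j\in R_s$. So each test costs $\tau\lambda\,\mathbb E\varphi(R)$ per time-slot. With (4), the benchmark pays at most
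$$1+\tau T\Lambda\tag{7}$$
per phase.

*The policy's thresholds.* Let $\mu_t(\ell)=\mathbb E[m_t\mid L_t=\ell]$ be the fraction of level-$\ell$ services that the policy hosts. Put
$$u=\min\{\ell:\mu_t(\ell)>\epsilon\},\qquad u'=\min\{\ell:1-\mu_t(K-\ell)>\epsilon\},$$
where an empty minimum is $K+1$. Put
$$\Psi_t=\sum_{\rm rent}\lambda\varphi(\{Kz\ge u\})+\sum_{\rm service}\lambda\varphi(\{Kz\ge u'\}).$$
We claim that
$$\Psi_t+\mathcal D(\mu_t)\ge(1-2\epsilon)^2\rho_1\Lambda.\tag{8}$$
If $u=0$ or $u'=0$, one of the two added tests gives this alone.

Otherwise $\mu_t\le\epsilon$ on the levels $0,\dots,u-1$, and $\mu_t\ge1-\epsilon$ on the levels $K-u'+1,\dots,K$. These two ranges are nonempty and disjoint. So $\alpha=(u-1)/K$ and $\beta=(u'-1)/K$ satisfy $\alpha+\beta<1$. By (6),
$$\mathcal D(\mu_t)\ge\frac{(1-2\epsilon)^2}{1-\alpha-\beta}.$$
Since $Kz$ is integral, $\{Kz\ge u\}=\{z>\alpha\}$ and $\{Kz\ge u'\}=\{z>\beta\}$. Now (3) gives (8).

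*The policy's rent and service cost.* Let $\bar f_t=\mathbb P(i\in S_t\mid F_t)$. We have $\mathbb E[f_t\mid F_t]=\bar f_t$ and $\mathbb E[m_t\mid F_t]=\mu_t(L_t)$. So Lemma 7 gives
$$\mathbb E\|\bar f_t-\mu_t(L_t)\|\le\mathbb E\|f_t-m_t\|\le2e_t.$$

Fix $S_t$ and consider the experiment that defines a test. Given the family $(F^I)$, the samples are hosted independently, with probabilities $\bar f_t(F^I)$. Compare this with an ideal experiment in which each sample of level $\ell$ is hosted independently with probability $\mu_t(\ell)$. Couple the two with one uniform random number per sample. By Lemma 6(a), a given sample differs between them with probability at most $\|\bar f_t-\mu_t(L_t)\|/\pi_{\min}$.

In the ideal experiment for a rent test, each bundle $U_j$ with $Kz_j\ge u$ has $n_0$ samples of level $u$. With probability at least $1-\epsilon$, every such bundle contains a hosted sample. The same holds in a service test for missing samples of level $K-u'$.

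Therefore the policy's expected rent and service cost in time-slot $t$ is at least
$$\tau\big[(1-\epsilon)\,\mathbb E\Psi_t-Ce_t\big],\tag{9}$$
where $C$ depends only on the tests, their weights, $K$ and $n_0$.

*Conclusion.* Take $\eta$ so small that $\tau C\le\epsilon/2$. By (5) and (9), the policy's expected cost in a phase is at least
$$(1-\epsilon)\Big[\frac Z2+\tau\sum_{t=1}^{T-1}\mathbb E\Psi_t\Big]-\frac{T\eta^2}2-\frac12 .$$
Bound $Z/2$ from below by Lemmas 7 and 8 with $Y_t=m_t$, and apply (8). The cost is then at least
$$(1-2\epsilon)^3\rho_1\Lambda\tau(T-1)-T\eta^2-1 .$$
As $\eta\to0$, we have $\eta^2/\tau=K\eta/c\to0$. So for small $\eta$, and then large $T$, this exceeds $\rho$ times (7) by a positive amount. Over many phases the expected excess is unbounded. Hence no additive constant makes the policy $\rho$-competitive. ∎

*Proof of Corollary 1.* The lower bound is Theorem 2. For the upper bound, host in time-slot $t$ the set that RRR chose in time-slot $t-1$. This adds at most $\delta\sum_t\sum_{i\in S_t\triangle S_{t-1}}M_i$ to the cost, which is at most $2\delta$ times the fetch cost of RRR. ∎

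### C. Proof of Theorem 3

The function $ky+(1-y)^k$ is nondecreasing on $[0,1]$ and equals $k$ at $y=1$. So the integral in the theorem decreases continuously from $\infty$ to $0$ as its parameter ranges over $(k,\infty)$. Thus $\rho_k$ is well defined.

*Upper bound.* Let $\rho=\rho_k$. Run Algorithm 1 with
$$A(y)=\frac y\rho,\qquad1-B(y)=\frac1k\Big(1-\frac{(1-y)^k}\rho\Big),$$
using an independent copy of $\Theta$ for each service. Then $\rho_0=\rho$. Lemma 4 and the bound on the fetch cost are unchanged, so it suffices to prove (2).

Service $i$ is hosted with probability $y_i=X^{-1}(x_{t,i})$. If $y_i>0$, then $\hat q_{t,i}\ge y_i/\rho$. This gives the rent bound.

Consider a request that names a set $U$. If $y_i=1$ for some $i\in U$, the request costs nothing. Otherwise $\hat p_{t,i}\le1-B(y_i)$ for all $i\in U$. The inequality between arithmetic and geometric means gives
$$\prod_{i\in U}(1-y_i)\le\frac1k\Big[k-|U|+\sum_{i\in U}(1-y_i)^k\Big]\le\rho\Big(1-\sum_{i\in U}\hat p_{t,i}\Big).$$
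A random missing set with marginals at least $\mathbf 1-\hat p_t$ contains $U$ with probability at least $1-\sum_{i\in U}\hat p_{t,i}$. Summing over requests gives the service bound.

*Lower bound.* Let $k<\rho<\rho_k$. For small $\gamma>0$ and $\gamma<y<1-\gamma^{1/k}$, define the levels
$$\ell_-(y)=\Big\lfloor\frac{K(y-\gamma)}\rho\Big\rfloor,\qquad\ell_+(y)=1+\Big\lfloor\frac Kk\Big(1-\frac{(1-y)^k-\gamma}\rho\Big)\Big\rfloor .$$
Since $\rho>k$, we have $0\le\ell_-<\ell_+\le K$. Let $J$ be the integral of $K/(\ell_+-\ell_-)$ over this range of $y$. As $K\to\infty$ and $\gamma\to0$,
$$J\to\int_0^1\frac{k\rho\,dy}{\rho-ky-(1-y)^k}>\rho .$$
Fix $\gamma$, $K$ and $\epsilon>0$ with $(1-\epsilon)J>\rho$, and put $w=2K/(\gamma\pi_{\min})$.

Use the system and benchmark of Section VI-B, and fix a randomized policy. Let $Y_t$ be the average of $m_{t-1}$ over the policy's coins. For each history $H_t=H$, with $z=L_t/K$, charge the following in time-slot $t$.

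- If $Y_t>\rho z+\gamma$, charge rent $w\tau/n$ for every service with history $H$.
- If $(1-Y_t)^k>\rho(1-kz)^++\gamma$, choose sets $I_1,\dots,I_k\subseteq[K]$ of size $Kz$ with the largest possible union. Draw the family of Lemma 6. For each $j$, independently sample one uniform service with history $H$ and future $F^{I_j}$. Charge the expectation of the request naming these samples, with weight $w\tau\,\mathbb P(H_t=H)$.

The input depends on the law of the policy but not on its coins, so the adversary is oblivious. Call a history *bad* if it is charged, and let $b_t$ be the fraction of services with a bad history.

Per unit weight, the benchmark pays $z$ for the first charge. By Lemma 6(b) it pays $(1-kz)^+$ for the second. The policy pays $m_t$ for the first, and at least
$$(1-m_{t-1})^k-k\,\mathbb E\big[|f_t-m_{t-1}|\ \big|\ H_t=H\big]$$
for the second. By Jensen's inequality over the coins and Lemma 7, its expected charges exceed $\rho$ times those of the benchmark by at least
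$$w\tau\big(\gamma\,\mathbb Eb_t-(k+1)e_t\big).\tag{10}$$

Now fix $y$ in the range above, and let $\mu_t^y(\ell)=\mathbb P(Y_t>y\mid L_t=\ell)$. A history that is not bad has $Y_t\le y$ if its level is $\ell_-$, and $Y_t>y$ if its level is $\ell_+$. Hence
$$\mu_t^y(\ell_+)-\mu_t^y(\ell_-)\ge1-b_t/\pi_{\min}.$$
By (6) and the inequality $x^2\ge2x-1$,
$$\mathcal D(\mu_t^y)\ge\frac K{\ell_+-\ell_-}-\frac{2Kb_t}{\pi_{\min}}=\frac K{\ell_+-\ell_-}-w\gamma b_t .$$
Apply Lemma 8 to the indicators of $\{Y_t>y\}$ and integrate over $y$. Lemma 7 gives $\mathbb E\|Y_{t+1}-Y_t\|\le e_t$, so
$$\frac Z2\ge\tau(T-1)J-w\tau\gamma\sum_{t=1}^T\mathbb Eb_t-\frac{T\eta^2}2-\frac18 .\tag{11}$$

Take $\eta$ so small that $w\tau(k+1)\le\epsilon/2$. By (4), (5), (10) and (11), the policy's expected cost in a phase exceeds $\rho$ times the benchmark's by at least
$$(1-\epsilon)\tau(T-1)J-\rho\tau T-T\eta^2-\rho-1 .$$
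This is positive for small $\eta$ and large $T$, both chosen independently of the policy. Repeating phases completes the proof. ∎

### D. Proof of Theorem 4

Taking $z=0$ in Definition 2 shows that an admissible threshold is positive almost surely. The next lemma describes the admissible thresholds of each family.

**Lemma 9.** *A random variable $\alpha\in(0,1]$ is $\rho$-admissible*

*(a) for $\mathcal S_r$, if and only if $\mathbb P(\alpha\le x)\le\rho x^r$ for all $x\in[0,1]$;*

*(b) for $\mathcal A_k$, if and only if $\mathbb P(\alpha\le x)\le\rho(1-k+kx)^+$ for all $x\in[0,1]$;*

*(c) for $\mathcal X$, if and only if $\mathbb E[1/\alpha]\le\rho$.*

*Proof.* (a) For necessity, take $\varphi(S)=(|S|/k)^r$ and $z=x\mathbf 1$, and let $R$ have independent elements. Then $\mathbb E\varphi(R)\to x^r$ as $k\to\infty$.

For sufficiency, let $\varphi=\psi^r$ with $\psi$ a submodular shape. Lovász's theorem on the convex extension of a submodular function [21] gives $\psi^-(z)=\int_0^1\psi(\{z\ge a\})\,da$. For $a\in(0,1]$, write $\psi(\{z\ge a\})=\sum_lc_l\mathbf 1_{\{a\le t_l\}}$ with $c_l\ge0$ and $t_l\in(0,1]$. By the inequalities of Minkowski and Jensen,
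$$\mathbb E\,\varphi(\{z\ge\alpha\})\le\Big(\sum_lc_l\,\mathbb P(\alpha\le t_l)^{1/r}\Big)^r\le\rho\,\psi^-(z)^r\le\rho\,\varphi^-(z).$$

(b) Here $\varphi(\{z\ge\alpha\})$ is the indicator of $\alpha\le\min_jz_j$. So it suffices to consider constant vectors. The union bound gives $\varphi^-(x\mathbf 1)\ge(1-k+kx)^+$. Equality holds when the events $j\notin R$ have the largest possible union.

(c) Take an additive function that lies below $\varphi$ and agrees with it at $\{z\ge a\}$. It shows that $\varphi^-(z)\ge a\,\varphi(\{z\ge a\})$, which proves sufficiency.

For necessity, take disjoint groups $E_1,\dots,E_m$ of $k$ inputs each. Let $z=l/m$ on $E_l$, and let
$$\varphi(S)=\max_l\frac{m|S\cap E_l|}{lk}.$$
With independent elements, $\mathbb E\varphi(R)\to1$ as $k\to\infty$. Also $\varphi(\{z\ge\alpha\})=m/\lceil m\alpha\rceil$. Let $m\to\infty$ and apply Fatou's lemma. ∎

*Proof of Theorem 4.* Conditions (a) and (b) have the form $\mathbb P(\alpha\le x)\le\rho\,\Pi(x)$. They force the $y$-quantile of $\alpha$ to be at least $\Pi^{-1}(y/\rho)$, and $\alpha=\Pi^{-1}(Y/\rho)$ satisfies them. By Lemma 1, two such families admit a $\rho$-feasible pair exactly when
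$$\int_0^1\frac{dy}{1-\Pi_{\mathcal G}^{-1}(y/\rho)-\Pi_{\mathcal H}^{-1}((1-y)/\rho)}\le\rho,$$
with the denominator positive almost everywhere. This proves the statement for $(\mathcal S_r,\mathcal S_{r'})$. For $r=r'=1$ it reads $\rho\ge2$.

For $(\mathcal S_1,\mathcal A_k)$ the denominator is $(\rho-1-(k-1)y)/(k\rho)$. The condition becomes
$$\rho>k,\qquad\frac k{k-1}\ln\frac{\rho-1}{\rho-k}\le1,$$
which gives the stated value.

For $(\mathcal A_2,\mathcal A_2)$ both thresholds exceed $1/2$ almost surely, so no pair is feasible.

For $(\mathcal X,\mathcal X)$ we have $\frac1\alpha+\frac1\beta+\frac1{1-\alpha-\beta}\ge9$. Hence $\rho\ge3$, and $\alpha=\beta=1/3$ attains this.

For $(\mathcal X,\mathcal A_k)$ we have $\frac1\alpha+\frac1{1-\alpha-\beta}\ge\frac4{1-\beta}$, and both terms equal $2/(1-\beta)$ when $\alpha=(1-\beta)/2$. So a feasible pair exists exactly when some admissible $\beta$ has $\mathbb E[2/(1-\beta)]\le\rho$. The best choice is $1-\beta=(1-Y/\rho)/k$. The condition becomes $2k\ln\frac\rho{\rho-1}\le1$, which gives the stated value. ∎

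## VII. Conclusions and Future Work

For monotone rent and service costs applied to bundles, the best randomized competitive ratio that holds for all numbers of services is determined by two random thresholds. The RetroRenting counter, combined with suitable cost shares and one random number, attains it.

We have not determined the ratio for general families without bundles, nor how fast the ratio for $n$ services approaches $\rho^*$. It also remains open whether an optimal policy can be implemented efficiently for general shapes, and whether it can keep the guarantees of RR for i.i.d. arrivals.
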